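\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\LF}{\mathcal{L}^2_{\mathcal F}}
\newcommand{\Lip}{\mathrm{Lip}}


\begin{document}
\title{Necessary and Sufficient Conditions for Mixed $H_-/H_\infty$ Fault Detection by Lipschitz Filters in Stable It\^o-Type Affine Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract-} Zhang, Deng, Zhang and Chen gave sufficient conditions, in the form of Hamilton-Jacobi inequalities (HJIs), for mixed $H_-/H_\infty$ fault detection in It\^o-type affine nonlinear systems. This paper gives conditions that are necessary and sufficient. Firstly, let the system be exponentially stable in mean square with finite $L_2$-gain. Some causal filter with finite incremental gain and fading memory strictly meets the attenuation level $\gamma$ and the sensitivity level $\delta$ if and only if $\delta<\rho\gamma$. Here $\rho$ is the value of an optimal transport problem that involves the system alone. Secondly, let the system be globally Lipschitz and contractive in mean square, with constant input matrices and with noise that depends only on the state. Then $\delta<\rho\gamma$ is also equivalent to the existence of a Luenberger-type filter of some finite order, and to the solvability, at some order, of two HJIs that are convex in all unknowns. Finally, two examples are solved exactly. In one, the earlier HJIs fail for every $(\gamma,\delta)$ although $\rho=1$. In the other, $\rho=\infty$ although no smooth, exponentially stable state-space filter has a ratio $\delta/\gamma$ above one.

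\section{Introduction}

A fault detection filter (FDF) turns the measured output of a plant into a residual, which should stay small under disturbances and become large under faults. In mixed $H_-/H_\infty$ design, the largest $L_2$-gain from the disturbance to the residual must be below $\gamma$, and the smallest gain from the fault must be above $\delta$. For deterministic linear systems, the best trade-off is known under standard rank conditions \cite{Ding2000,LiZhou}. Factorization and projection methods for deterministic nonlinear systems are developed in \cite{DingLi}. The idea of measuring a fault by the disturbance needed to mask it appears, for deterministic linear systems, in \cite{Sandberg,Dong}.

Less is known when the noise is multiplicative. The $H_-$ index of a given linear stochastic system was analyzed in \cite{Li2018,Liu2019}. The closest work to ours is that of Zhang, Deng, Zhang and Chen \cite{source}. Their Theorem 1 states that a Luenberger-type observer for an affine nonlinear It\^o system is an $H_-/H_\infty$ FDF if a positive function solves two coupled HJIs. These HJIs are only sufficient, and they contain products of the unknown filter functions with derivatives of the unknown Lyapunov function. The optimal choice of $(\gamma,\delta)$ was left there as future work. Recent uses of optimal transport in testing and detection \cite{Xie,Das}, and the information-theoretic limits of \cite{LiPuzis}, concern error probabilities or mutual information rather than induced gains. We know of no earlier necessary and sufficient synthesis condition for the nonlinear It\^o problem.

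This paper makes three contributions.

$\bullet$ We define a \emph{masking index} $\rho$ of the plant. Consider any affine It\^o system that is exponentially stable in mean square and has finite gain, with noise that may depend on the state, the disturbance and the fault. A causal Lipschitz filter with fading memory strictly meets the levels if and only if $\delta<\rho\gamma$ (Theorem \ref{th1}). This determines the optimal trade-off asked for in \cite{source}, within this class of filters.

$\bullet$ For contractive Lipschitz systems with constant input matrices and state-dependent noise, we obtain HJIs that are necessary as well as sufficient (Theorem \ref{th2}). The filter dynamics can be fixed in advance as a long enough chain of first-order lags, which makes the HJIs convex. No Lipschitz filter does better, even a noncausal or time-varying one.

$\bullet$ We show by examples that the improvement is strict. The HJIs of \cite{source} can be unsolvable for all levels when filters exist. Also, even for a linear It\^o plant, Lipschitz filters can beat all smooth stable state-space filters by an unbounded factor.

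Section 2 contains definitions and lemmas. Section 3 treats general affine systems, and Section 4 treats quasi-linear systems. Section 5 gives the examples, and Section 6 concludes.

The notation is as follows. $\R^+=[0,\infty)$; $A'$: the transpose of $A$; $|\cdot|$: the Euclidean norm or the induced matrix norm; $\|u\|_J^2=E\int_J|u(t)|^2dt$ and $\|u\|=\|u\|_{\R^+}$; $L^2$: the deterministic signals with $\|u\|<\infty$; $\LF$: the progressively measurable processes with $\|u\|<\infty$; $\Lip_K(H)$: the nonnegative $K$-Lipschitz functions on $H$ that vanish at $0$; $\cV$: the functions $V$, of any sign, with $V(0)=0$ that are $C^2$ off the origin and satisfy $|\nabla^jV(\eta)|\le c|\eta|^{2-j}$ for $j=0,1,2$. Signals are zero at negative times. The constant $c$ may change from line to line.

\section{Preliminaries}

The plant is
\begin{equation}\label{plant}
\begin{cases}
dx=[f_1(x)+g_1(x)v+h_1(x)f]\,dt+[f_2(x)+g_2(x)v+h_2(x)f]\,dw,\\
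y=l(x)+m(x)v+n(x)f,\qquad x(0)=x_0.
\end{cases}
\end{equation}
Here $w$ is a scalar Wiener process that generates the filtration, $y\in\R^{n_y}$ is the measurement, $v\in\LF$ is the disturbance and $f\in\LF$ is the fault. Theorem 1 of \cite{source} concerns the case $h_2=0$. Put $u=(v,f)$. We write $x^u,y^u$ for the response from $x_0=0$, and $y^v=y^{(v,0)}$, $y^f=y^{(0,f)}$.

\begin{assumption}\label{as1}
The coefficients are locally Lipschitz, $f_1(0)=f_2(0)=0$ and $|l(x)|\le c|x|$. For $u=0$ the state equation is exponentially stable in mean square. For every $u\in\LF$ the solution $x^u$ is global and $\|y^u\|\le c_0\|u\|$.
\end{assumption}

\subsection{Definitions and lemmas}

\begin{definition}\label{def1}
For a map $Q:L^2\to L^2$, applied pathwise to give the residual $r=Qy$, the $H_\infty$ index and the $H_-$ index are
$$
\gamma_Q=\sup_{v\ne0}\frac{\|Qy^v\|}{\|v\|},\qquad \delta_Q=\inf_{f\ne0}\frac{\|Qy^f\|}{\|f\|}.
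$$
We say that $Q$ meets the levels $(\gamma,\delta)$ if $\gamma_Q<\gamma$ and $\delta_Q>\delta$.
\end{definition}

\begin{definition}\label{def2}
A causal time-invariant map $Q:L^2\to L^2$ with $Q0=0$ is an admissible filter if there are constants $L,M$ such that, for all $y,\bar y\in L^2$,
\begin{align}
&\|Qy-Q\bar y\|\le L\|y-\bar y\|,\label{lip}\\
&\int_0^\infty\|Qy-Q(1_{[s,\infty)}y)\|^2_{[s,\infty)}\,ds\le M^2\|y\|^2.\label{fade}
\end{align}
\end{definition}

Condition (\ref{lip}) bounds the amplification of measurement errors, and (\ref{fade}) expresses fading memory. We use two families of admissible filters.

\emph{State-space filters.} Let
\begin{equation}\label{ss}
\dot z=F(z,y),\qquad z(0)=0,\qquad r=R(z,y),
\end{equation}
where $F,R$ are globally Lipschitz and vanish at the origin. Suppose that $(z-\bar z)'P_0(F(z,y)-F(\bar z,y))\le-|z-\bar z|^2$ for some $P_0>0$. Differentiating $(z-\bar z)'P_0(z-\bar z)$ along two solutions gives
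$$
\|z-\bar z\|^2_{[s,\infty)}\le c\big(|z(s)-\bar z(s)|^2+\|y-\bar y\|^2_{[s,\infty)}\big).
$$
This proves (\ref{lip}). It also bounds the integrand of (\ref{fade}) by $c|z(s)|^2$, which proves (\ref{fade}). All stable linear state-space filters are of this kind.

\emph{Window filters.} Let $H_T=L^2([0,T];\R^{n_y})$ with the norm $|a|_T^2=T^{-1}\int_0^T|a|^2$. Define the window $y_t\in H_T$ by $y_t(\tau)=y(t-T+\tau)$. For $y\in L^2$,
\begin{equation}\label{energy}
\int_0^\infty|y_t|_T^2\,dt=\|y\|^2.
\end{equation}
For $\psi\in\Lip_L(H_T)$ put $(Q_\psi y)(t)=\psi(y_t)$. By Fubini's theorem, $Q_\psi$ satisfies (\ref{lip}), and it satisfies (\ref{fade}) with $M^2=L^2T/2$.

Under Assumption \ref{as1} and with $u=0$, the joint states $(x,z)$ and $(x,y_t)$ decay exponentially in mean square. So both families satisfy the internal stability requirement of \cite{source}, and we do not check it again.

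The first lemma justifies It\^o's formula along trajectories that may visit the origin. For the equation $d\eta=\tilde f(\eta,u)dt+\tilde g(\eta,u)dw$ write $\cL^uV=\nabla V'\tilde f+\frac12\tilde g'\nabla^2V\tilde g$.

\begin{lemma}\label{ito}
Let $\tilde f,\tilde g$ be continuous with $|\tilde f|+|\tilde g|\le c(|\eta|+|u|)$. Let $\eta$ be a solution with $u\in\LF$ and deterministic initial state $\eta_0$, and let $V\in\cV$. Then
\begin{equation}\label{dynkin}
EV(\eta(t))-V(\eta_0)=E\int_0^t1_{\{\eta\ne0\}}\cL^uV(\eta)\,ds.
\end{equation}
Suppose further that $q$ is continuous, $|q|\le c(|\eta|^2+|u|^2)$, and $\cL^uV+q(\eta,u)\le0$ for all $\eta\ne0$ and all $u$. If $\eta_0=0$ and $\|\eta\|<\infty$, then $E\int_0^\infty q(\eta,u)\,dt\le0$.
\end{lemma}

\textbf{Proof}: Let $\zeta$ be smooth, equal to $0$ near the origin and equal to $1$ outside the unit ball. Apply It\^o's formula to $V_\varepsilon=V\zeta(\cdot/\varepsilon)$. Since $E\sup_{s\le t}|\eta(s)|^2<\infty$, the stochastic integral has mean zero by the Burkholder-Davis-Gundy inequality. We have $|\cL^uV_\varepsilon|\le c(|\eta|^2+|u|^2)$ uniformly in $\varepsilon$, so (\ref{dynkin}) follows by dominated convergence.

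The occupation times formula, applied to each coordinate, gives $\tilde g(0,u)=0$ almost everywhere on $\{\eta=0\}$. For such a value of $u$ we have $\cL^uV(\xi)\to0$ as $\xi\to0$, and hence $q(0,u)\le0$. Therefore $E\int_0^tq\,ds\le-EV(\eta(t))$. Let $t\to\infty$ along a sequence on which $E|\eta(t)|^2\to0$. $\square$

\medskip
Let $H$ be a separable Hilbert space. Let $\mu,\nu$ be Borel measures on $H\setminus\{0\}$ with finite second moments and possibly infinite mass. A \emph{plan} is a measure $\pi$ on $(H\setminus\{0\})\times H$ whose first marginal is $\mu$ and whose second marginal is at most $\nu$ on $H\setminus\{0\}$. Define
$$
\Delta(\mu,\nu)^2=\inf_\pi\int|a-b|^2\,d\pi(a,b).
$$
Thus all of $\mu$ must be moved, either onto a part of $\nu$ or to the origin. Transport with such an absorbing set goes back at least to \cite{FG}.

\begin{lemma}\label{ot}
For every $\psi\in\Lip_L(H)$,
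\begin{equation}\label{weak}
\Big(\int\psi^2d\mu\Big)^{1/2}\le\Big(\int\psi^2d\nu\Big)^{1/2}+L\,\Delta(\mu,\nu).
\end{equation}
For every $K>0$,
\begin{equation}\label{strong}
K^2\Delta(\mu,\nu)^2\le\sup_{\psi\in\Lip_K(H)}\Big(\int\psi^2d\mu-\int\psi^2d\nu\Big).
\end{equation}
\end{lemma}

\textbf{Proof}: For (\ref{weak}), apply Minkowski's inequality in $L^2(\pi)$ to $\psi(a)\le\psi(b)+L|a-b|$, and use $\psi(0)=0$.

For (\ref{strong}) we may take $K=1$. We use Kantorovich duality \cite[Theorem 5.10]{Villani}. For measures $\bar\mu,\bar\nu$ of equal finite mass on Polish spaces and a continuous cost $C\ge0$, it says that the least cost of a coupling equals the supremum of $\int\varphi\,d\bar\mu-\int\chi\,d\bar\nu$ over bounded continuous functions with $\varphi(a)-\chi(b)\le C(a,b)$.

Assume first that $\mu,\nu$ are finite. Add an isolated point $*$ to $H$. Let $\bar\mu$ be $\mu$ plus the mass $\nu(H)$ at $*$, and let $\bar\nu$ be $\nu$ plus the mass $\mu(H)$ at $0$. Take $C(a,b)=|a-b|^2$ and $C(*,b)=0$. A coupling restricted to $a\ne*$ is a plan with the same cost, so the least cost is at least $\Delta(\mu,\nu)^2$.

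Consider a dual pair. After adding a common constant, we may assume $\varphi(*)=0$, which forces $\chi\ge0$. Put
$$
\psi(a)=\inf_{b\in H}\big[(\chi(b)-\chi(0))_++|a-b|^2\big]^{1/2}.
$$
Then $\psi\in\Lip_1(H)$ and $\varphi-\chi(0)\le\psi^2\le\chi$ on $H$. The value of the dual pair is therefore
$$
\int(\varphi-\chi(0))\,d\mu-\int\chi\,d\nu\le\int\psi^2d\mu-\int\psi^2d\nu.
$$
This proves (\ref{strong}) for finite measures.

In general, apply the finite case to the restrictions of $\mu,\nu$ to $\{|a|>\varepsilon\}$, and send the rest of $\mu$ to the origin. Since $\psi(a)\le|a|$, this gives (\ref{strong}) with an error of at most $\int_{|a|\le\varepsilon}|a|^2d(\mu+\nu)$. Let $\varepsilon\to0$. $\square$

\subsection{Masking index}

For an input $u$ and a window length $T$, define the occupation measure
$$
\mu_T^u(A)=E\int_0^\infty1_A(y^u_t)\,dt,\qquad A\subset H_T\setminus\{0\}.
$$
By (\ref{energy}), its second moment is $\|y^u\|^2$. Moreover $\|Q_\psi y^u\|^2=\int\psi^2d\mu_T^u$.

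\begin{definition}
The masking index of (\ref{plant}) is $\rho=\sup_{T,K>0}\rho_{T,K}\in[0,\infty]$, where
\begin{equation}\label{rho}
\rho_{T,K}^2=\inf_{f\ne0,\ v,\ \lambda\ge0}\frac{\lambda\|v\|^2+K^2\Delta(\mu_T^f,\lambda\mu_T^v)^2}{\|f\|^2}.
\end{equation}
\end{definition}

In words, $\rho^2$ is the least disturbance energy, per unit of fault energy, needed to reproduce the output windows of some fault, up to a vanishing error. The weight $\lambda$ is the number of times that the disturbance is repeated. The disturbance may produce other windows as well.

\begin{lemma}\label{mix}
Given finitely many inputs $u_j$ and probabilities $p_j$, there is an input $u$ with $\|u\|^2=\sum p_j\|u_j\|^2$ and $\mu_T^u=\sum p_j\mu_T^{u_j}$. If all $u_j$ are disturbances, or all are faults, then so is $u$.
\end{lemma}

\textbf{Proof}: Put $u=0$ on $[0,1]$, so that $x$ and $y$ vanish there. Use $w(1)$ to select the index $j$ with probability $p_j$. From time $1$ on, apply $u_j$ as a functional of the Wiener process $w(1+\cdot)-w(1)$, which is independent of $w(1)$. Given $j$, the pair $(u,y^u)$ has the law of $(u_j,y^{u_j})$ delayed by one. The delay changes neither the energy nor the occupation measure off the origin. $\square$

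\section{Exact FDF Criterion for Affine Nonlinear Stochastic Systems}

The following theorem describes all pairs of levels that admissible filters can meet.

\begin{theorem}\label{th1}
Let Assumption \ref{as1} hold, and let $\gamma,\delta>0$. An admissible filter that meets the levels $(\gamma,\delta)$ exists if and only if
$$
\delta<\rho\gamma.
$$
In that case it can be taken to be a window filter.
\end{theorem}

\textbf{Proof}: Firstly, let $Q$ be admissible and meet the levels. We replace it by a window filter. Extend $a\in H_T$ by zero, and put $\psi(a)=T^{-1/2}\|Qa\|_{[0,T]}$. Then $\psi\in\Lip_L(H_T)$.

Let $y\in L^2$. By causality and time invariance, $\psi(y_t)=|(Qy)_t|_T$ for $t\le T$. For $t=s+T$ with $s\ge0$, the same properties give
$$
\big|\psi(y_t)-|(Qy)_t|_T\big|\le T^{-1/2}\|Q(1_{[s,\infty)}y)-Qy\|_{[s,s+T]}.
$$
Apply this to the paths of $y^u$. By (\ref{fade}), (\ref{energy}) and Minkowski's inequality,
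$$
\big|\,\|Q_\psi y^u\|-\|Qy^u\|\,\big|\le c_0MT^{-1/2}\|u\|.
$$
So $Q_\psi$ meets the levels when $T$ is large.

Next, apply (\ref{weak}) to $\mu_T^f$ and $\lambda\mu_T^v$. For all $f,v,\lambda$ and $K$,
\begin{align*}
\delta_{Q_\psi}\|f\|&\le\gamma\sqrt\lambda\,\|v\|+L\,\Delta(\mu_T^f,\lambda\mu_T^v)\\
&\le(\gamma^2+L^2/K^2)^{1/2}\big(\lambda\|v\|^2+K^2\Delta(\mu_T^f,\lambda\mu_T^v)^2\big)^{1/2}.
\end{align*}
Hence $\delta_{Q_\psi}\le(\gamma^2+L^2/K^2)^{1/2}\rho$. Letting $K\to\infty$ gives $\delta<\delta_{Q_\psi}\le\rho\gamma$. This proves necessity.

Finally, suppose that $\delta<\rho\gamma$. Choose $T,K$ with $\theta:=\rho_{T,K}>\delta/\gamma$. Taking $\lambda=0$ in (\ref{rho}) shows that $\theta$ is finite. Let
$$
\Phi=\{\psi^2:\psi\in\Lip_K(H_T)\}.
$$
This set is convex, because $(p\psi_1^2+(1-p)\psi_2^2)^{1/2}$ is the Euclidean norm of the $K$-Lipschitz map $(\sqrt p\,\psi_1,\sqrt{1-p}\,\psi_2)$. Since $H_T$ is separable, $\Phi$ is compact and metrizable for pointwise convergence, by the Arzel\`a-Ascoli argument. Every $\phi\in\Phi$ satisfies $\phi(a)\le K^2|a|_T^2$. So $\phi\mapsto\int\phi\,d\mu_T^u$ is continuous on $\Phi$, by dominated convergence.

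We claim that some $\phi\in\Phi$ satisfies
\begin{equation}\label{cons}
\|v\|^2-\int\phi\,d\mu_T^v\ge0,\qquad\int\phi\,d\mu_T^f-\theta^2\|f\|^2\ge0\qquad\text{for all }v\text{ and all }f\ne0.
\end{equation}
Otherwise, by compactness, finitely many of these constraints have no common solution. Their left sides map $\Phi$ onto a compact convex set that misses the nonnegative orthant. By strict separation, some combination of them with nonnegative weights has a negative maximum over $\Phi$.

Testing $\phi=0$ shows that the fault constraints have positive total weight. Normalize this weight to one, and let $\lambda$ be the total weight of the disturbance constraints. By Lemma \ref{mix}, there are a single $f\ne0$ and a single $v$ such that
$$
\lambda\|v\|^2+\max_{\phi\in\Phi}\Big(\int\phi\,d\mu_T^f-\lambda\int\phi\,d\mu_T^v\Big)<\theta^2\|f\|^2.
$$
By (\ref{strong}), the maximum is at least $K^2\Delta(\mu_T^f,\lambda\mu_T^v)^2$. This contradicts the definition of $\theta$ and proves the claim.

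Take $\phi$ as in (\ref{cons}), choose $\gamma_0\in(\delta/\theta,\gamma)$, and put $\psi=\gamma_0\sqrt\phi$. Then $\gamma_{Q_\psi}\le\gamma_0<\gamma$ and $\delta_{Q_\psi}\ge\gamma_0\theta>\delta$. $\square$

\medskip
Every admissible filter now gives a lower bound for $\rho$. Pairs of inputs give upper bounds.

\begin{corollary}\label{cor}
Let Assumption \ref{as1} hold. If $\|f_j\|=1$ and $\|y^{f_j}-y^{v_j}\|\to0$, then $\rho\le\liminf_j\|v_j\|$.
\end{corollary}

\textbf{Proof}: The joint occupation measure of $(y_t^f,y_t^v)$, restricted to $y_t^f\ne0$, is a plan. Hence $\Delta(\mu_T^f,\mu_T^v)\le\|y^f-y^v\|$. Take $\lambda=1$ in (\ref{rho}). $\square$

\begin{remark}
There is a finite-dimensional version for every plant satisfying Assumption \ref{as1}. Fix a contractive $F$ as in (\ref{ss}). Define $\rho_F$ like $\rho$, with the vector $(z(t),y(t))$ in place of the window $y_t$. Lemma \ref{mix} and the proof above from ``Next'' on apply unchanged, with $\psi=|R|$. So some Lipschitz $R$ with $R(0,0)=0$ makes (\ref{ss}) meet the levels if and only if $\delta<\rho_F\gamma$.
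\end{remark}

\section{Convex HJI-Based Approach for Quasi-Linear Systems}

A window filter has an infinite-dimensional state. We now show that finite order is enough, and that HJIs lose nothing, for systems of the form
\begin{equation}\label{ql}
\begin{cases}
dx=[f_1(x)+B_0v+C_0f]\,dt+f_2(x)\,dw,\\
y=l(x)+B_2v+C_2f.
\end{cases}
\end{equation}
Write $B=[B_0\ \ C_0]$ and $D=[B_2\ \ C_2]$. We impose no rank or minimum-phase condition.

\begin{assumption}\label{as2}
The functions $f_1,f_2,l$ are globally Lipschitz and vanish at $0$. There is $P>0$ such that, for all $x,\bar x$,
$$
2(x-\bar x)'P(f_1(x)-f_1(\bar x))+(f_2(x)-f_2(\bar x))'P(f_2(x)-f_2(\bar x))\le-|x-\bar x|^2.
$$
\end{assumption}

For $k\ge1$, let $\Lambda$ be convolution with $ke^{-kt}1_{\{t\ge0\}}$. It maps $\LF$ into itself and has the transfer function $k/(s+k)$. Thus
\begin{equation}\label{split}
u-\Lambda u=k^{-1}\frac{d}{dt}\Lambda u,\qquad\|\Lambda u\|^2+\|u-\Lambda u\|^2=\|u\|^2.
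\end{equation}

\begin{lemma}\label{est}
Let Assumption \ref{as2} hold.

(i) Let $dx=(f_1(x)+d_1)dt+(f_2(x)+d_2)dw$, and let $\bar x$ solve the same equation with $\bar d$ in place of $d=(d_1,d_2)$. Then
$$
\sup_{t\ge s}E|x(t)-\bar x(t)|^2+\|x-\bar x\|^2_{[s,\infty)}\le c\big(E|x(s)-\bar x(s)|^2+\|d-\bar d\|^2_{[s,\infty)}\big).
$$
Moreover, (\ref{ql}) satisfies Assumption \ref{as1}.

(ii) With $c$ independent of $k$ and $u$,
\begin{align}
&\|x^u-x^{\Lambda u}\|\le ck^{-1}\|u\|,\label{e1}\\
&\|\Lambda y^u-y^{\Lambda u}\|+\|(I-\Lambda)y^u-D(I-\Lambda)u\|\le ck^{-1/2}\|u\|.\label{e2}
\end{align}
\end{lemma}

\textbf{Proof}: By It\^o's formula and Young's inequality,
$$
\frac d{dt}E(x-\bar x)'P(x-\bar x)\le-\tfrac12E|x-\bar x|^2+cE|d-\bar d|^2.
$$
Integration gives the estimate in (i). The choice $\bar x=0$, $\bar d=0$ gives Assumption \ref{as1}.

For (ii), put $p=k^{-1}B\Lambda u$. By (\ref{split}), the process $\xi=x^u-p$ solves
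$$
d\xi=[f_1(\xi+p)+B\Lambda u]\,dt+f_2(\xi+p)\,dw,\qquad\xi(0)=0.
$$
This is the equation of $x^{\Lambda u}$ with a perturbation of size at most $c|p|$. So (i) gives (\ref{e1}).

The drift and the diffusion coefficient of $x^u$ have norms at most $c\|u\|$. By the Cauchy-Schwarz inequality and the It\^o isometry, $\|x^u-x^u(\cdot-h)\|\le c(h+\sqrt h)\|u\|$. Hence
$$
\|(I-\Lambda)l(x^u)\|\le\int_0^\infty ke^{-kh}\|l(x^u)-l(x^u(\cdot-h))\|\,dh\le ck^{-1/2}\|u\|.
$$
This is the second term of (\ref{e2}). The first term equals $\|\Lambda l(x^u)-l(x^{\Lambda u})\|$, which is bounded by the last display and (\ref{e1}). $\square$

\medskip
As filter dynamics we take a chain of $N$ lags, each with values in $\R^{n_y}$:
\begin{equation}\label{chain}
\dot z_1=-z_1+y,\qquad\dot z_j=-z_j+z_{j-1}\quad(2\le j\le N),\qquad z(0)=0.
\end{equation}
We write it as $\dot z=\hat Az+\hat By$, where $\hat A$ is Hurwitz. Let $\eta=(x,z)$, and let $\cL^u$ be the generator of the augmented system (\ref{ql}), (\ref{chain}).

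\begin{theorem}\label{th2}
Let (\ref{ql}) satisfy Assumption \ref{as2}, and let $\gamma,\delta>0$. The following statements are equivalent.
\begin{itemize}
\item[(a)] $\delta<\rho\gamma$.
\item[(b)] There are $N$, an invertible matrix $\hat S$ and a globally Lipschitz function $\hat l$ with $\hat l(0)=0$ such that the Luenberger-type filter
\begin{equation}\label{luen}
\dot z=\hat f(z)+\hat B(y-\hat l(z)),\qquad z(0)=0,\qquad r=\hat S(y-\hat l(z))
\end{equation}
meets the levels $(\gamma,\delta)$. Here $\hat f(z)=\hat Az+\hat B\hat l(z)$, so that the state equation is (\ref{chain}).
\item[(c)] There are $N$, $\kappa>0$, $V_1,V_2\in\cV$ and $\phi(z,y)\ge0$, with $\sqrt\phi$ globally Lipschitz and $\phi(0,0)=0$, which solve the HJIs
\begin{align}
\cL^{(v,0)}V_1+\phi(z,l(x)+B_2v)-\gamma^2|v|^2+\kappa(|\eta|^2+|v|^2)&\le0,\label{hj1}\\
\cL^{(0,f)}V_2-\phi(z,l(x)+C_2f)+\delta^2|f|^2+\kappa(|\eta|^2+|f|^2)&\le0\label{hj2}
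\end{align}
for all $\eta\ne0$ and all vectors $v,f$.
\item[(d)] Some map $Q$ that satisfies (\ref{lip}) and $Q0=0$, not necessarily causal or time-invariant, meets the levels $(\gamma,\delta)$.
\end{itemize}
For each $N$, the solutions $(V_1,V_2,\phi,\kappa)$ in (c) form a convex set. Each solution yields a filter that meets the levels, namely (\ref{chain}) with $r=\sqrt{\phi(z,y)}$.
\end{theorem}

The architecture of a fixed linear system followed by a static map is due to Wiener and to Boyd and Chua \cite{BoydChua}. Their approximation theorem concerns bounded inputs, whereas we need an error that is small relative to the energy of every input. The proof that (b) implies (c) combines the available storage of Willems \cite{Willems} with a scale-invariant form of Krylov's method of shaking the coefficients \cite{Krylov}.

\medskip
\textbf{Proof}: \emph{(a) implies (b).} Choose $0<\gamma_0<\gamma$ and $\delta_0>\delta$ with $\delta_0<\rho\gamma_0$. We use a constant matrix at high frequencies and a window filter at low frequencies.

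\emph{Step 1: the matrix.} Suppose that the vectors $\bar v,\bar f$ satisfy $B_2\bar v=C_2\bar f$ and $|\bar f|=1$. Put $\zeta_j=\sqrt j\,1_{[0,1/j]}$, $v_j=\bar v\zeta_j$ and $f_j=\bar f\zeta_j$. For fixed $k$ we have $\|\Lambda\zeta_j\|\to0$. By Lemma \ref{est}, $\|x^u\|\le c\|\Lambda u\|+ck^{-1}\|u\|$ for every $k$. So the states driven by $v_j$ and by $f_j$ tend to zero in norm, and $\|y^{f_j}-y^{v_j}\|\to0$. Corollary \ref{cor} gives
\begin{equation}\label{hf}
B_2\bar v=C_2\bar f,\quad|\bar f|=1\quad\Longrightarrow\quad|\bar v|\ge\rho.
\end{equation}

Let $\hat S=\gamma_0(B_2B_2'+\varepsilon I)^{-1/2}$. Then $|\hat SB_2|\le\gamma_0$, and
$$
|\hat SC_2\bar f|^2=\gamma_0^2\min_{\bar v}\big(|\bar v|^2+\varepsilon^{-1}|C_2\bar f-B_2\bar v|^2\big).
$$
Suppose that this is below $\delta_0^2$ for some unit vectors $\bar f$ along a sequence $\varepsilon\to0$. A limit point of the minimizing pairs then has $B_2\bar v=C_2\bar f$ and $|\bar v|\le\delta_0/\gamma_0<\rho$, contrary to (\ref{hf}). So we can fix $\varepsilon$ such that, for all vectors $\bar v,\bar f$,
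\begin{equation}\label{S}
|\hat SB_2\bar v|\le\gamma_0|\bar v|,\qquad|\hat SC_2\bar f|\ge\delta_0|\bar f|.
\end{equation}

\emph{Step 2: a slowly varying residual.} By Theorem \ref{th1}, some window filter $Q_0$ meets the levels $(\gamma_0,\delta_0)$. Let $\omega(s)=\sqrt2\sin(\pi s)1_{[0,1]}(s)$, and put
$$
(Qy)(t)=\Big(\int\omega(t-s)^2(Q_0y)(s)^2\,ds\Big)^{1/2}.
$$
Then $Q=Q_\psi$ is again a window filter, whose window length $T$ is larger by one. Since $\int\omega^2=1$, we have $\|Qy\|=\|Q_0y\|$. So $Q$ also meets $(\gamma_0,\delta_0)$. For $y\in L^2$, Minkowski's inequality gives
$$
\int_{\R}|Qy(t+h)-Qy(t)|^2dt\le\|Q_0y\|^2\int_{\R}|\omega(s+h)-\omega(s)|^2ds\le\pi^2h^2\|Q_0y\|^2.
$$
Hence $Qy$ lies in the Sobolev space $H^1(\R)$, and $\|\frac d{dt}Qy\|\le c\|y\|$.

\emph{Step 3: joining the two parts.} Fix a unit vector $e\in\R^{n_y}$. For $y=y^u$ put
$$
r_k=e\,Q\Lambda y+\hat S(y-\Lambda y).
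$$
The two terms are almost orthogonal. Indeed, (\ref{split}), integration by parts and Step 2 give
$$
\Big|E\int(Q\Lambda y)\,e'\hat S(y-\Lambda y)\,dt\Big|=\frac1k\Big|E\int\Big(\frac d{dt}Q\Lambda y\Big)e'\hat S\Lambda y\,dt\Big|\le\frac ck\|u\|^2.
$$
Together with (\ref{e2}) and the Lipschitz property of $Q$, this yields
$$
\Big|\,\|r_k\|^2-\|Qy^{\Lambda u}\|^2-\|\hat SD(u-\Lambda u)\|^2\Big|\le ck^{-1/2}\|u\|^2.
$$
Now use the levels of $Q$, then (\ref{S}) and (\ref{split}). We obtain
$$
\|r_k\|^2\le(\gamma_0^2+ck^{-1/2})\|v\|^2\ \text{ if }f=0,\qquad\|r_k\|^2\ge(\delta_0^2-ck^{-1/2})\|f\|^2\ \text{ if }v=0.
$$
Fix $k$ so large that $y\mapsto r_k$ meets the levels $(\gamma,\delta)$.

\emph{Step 4: finite order.} The window of $\Lambda y$ is a convolution:
$$
(\Lambda y)_t=\int_0^\infty\mathcal K(h)\,y(t-h)\,dh,\qquad\mathcal K(h)(\tau)=ke^{-k(h-T+\tau)}1_{\{h\ge T-\tau\}}.
$$
The kernel $\mathcal K$ belongs to $L^1(\R^+;L^2[0,T])$.

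The states of (\ref{chain}) are $z_j=p_j*y$, where $p_j(h)=h^{j-1}e^{-h}/(j-1)!$. The $p_j$ span a dense subspace of $L^1(\R^+)$. Indeed, if a bounded function annihilates them all, then its Laplace transform vanishes to infinite order at $1$, so the function is zero. It follows that the finite sums $\sum p_jb_j$ with $b_j\in L^2[0,T]$ are dense in $L^1(\R^+;L^2[0,T])$.

Approximate $ke^{-kh}$ and $\mathcal K$ in this way, and apply Young's convolution inequality. For each $\sigma>0$ we get an integer $N$ and linear maps $\Gamma_0:\R^{Nn_y}\to\R^{n_y}$ and $\Gamma_1:\R^{Nn_y}\to H_T$ such that, for all $y\in L^2$,
$$
\|\Lambda y-\Gamma_0z\|^2+\int_0^\infty|(\Lambda y)_t-\Gamma_1z(t)|_T^2\,dt\le\sigma^2\|y\|^2.
$$
Define
$$
\hat l(z)=\Gamma_0z-\hat S^{-1}e\,\psi(\Gamma_1z).
$$
The residual of (\ref{luen}) is then $r=e\,\psi(\Gamma_1z)+\hat S(y-\Gamma_0z)$. It satisfies $\|r-r_k\|\le c\sigma\|u\|$, with $c$ independent of $\sigma$. A small $\sigma$ gives (b).

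\medskip
\emph{(b) implies (c).} Take $\phi(z,y)=|\hat S(y-\hat l(z))|^2$. We construct $V_1$ and $V_2$ by the same argument. For $V_1$, let $u=v$ be the only input and put $q(\eta,u)=\phi(z,y)-\gamma^2|v|^2$. For $V_2$, let $u=f$ be the only input and put $q(\eta,u)=\delta^2|f|^2-\phi(z,y)$.

Write the augmented system as $d\eta=\tilde f(\eta,u)dt+\tilde g(\eta)dw$. Let $\hat A'P_0+P_0\hat A=-I$. For small $\varepsilon>0$, the augmented system satisfies Assumption \ref{as2} with a multiple of $\mathrm{diag}(P,\varepsilon P_0)$. So Lemma \ref{est}(i) applies to it. In particular $\|\eta^u\|\le c\|u\|$.

Put $q_j=q+j\kappa(|\eta|^2+|u|^2)$. The levels are met strictly, so we can fix $\kappa>0$ such that $E\int_0^\infty q_3(\eta^u,u)\,dt\le0$ for all $u$. Since $\sqrt\phi$ is Lipschitz and vanishes at the origin,
\begin{equation}\label{qlip}
|q_2(\xi,u)-q_2(\eta,u)|\le c|\xi-\eta|\,(|\eta|+|u|+|\xi-\eta|).
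\end{equation}
In particular, $q_2(\xi,u)\le q_3(\eta,u)+c|\xi-\eta|^2$.

Add a perturbation $d=(d_1,d_2)\in\LF$, and define
\begin{align*}
&d\xi=(\tilde f(\xi,u)+d_1)\,dt+(\tilde g(\xi)+d_2)\,dw,\qquad\xi(0)=\xi_0,\\
&J(\xi_0;u,d)=E\int_0^\infty\big(q_2(\xi,u)-\beta|d|^2\big)dt,\qquad W(\xi_0)=\sup_{u,d}J(\xi_0;u,d).
\end{align*}
We have $J\le c\|\xi-\eta^u\|^2-\beta\|d\|^2$. By Lemma \ref{est}(i), we can fix $\beta$ so large that $J\le c|\xi_0|^2$. Also $J(\xi_0;0,0)\ge-c|\xi_0|^2$. Hence $|W(\xi_0)|\le c|\xi_0|^2$.

By the same lemma, $J$ is continuous in all its arguments. Since $\LF$ is separable, $W$ is the increasing limit of the continuous functions $W_i=\max_{j\le i}J(\cdot\,;u^j,d^j)$, for a dense sequence $(u^j,d^j)$ that starts with $(0,0)$. In particular $W$ is Borel.

Apply any $(u,d)$ up to time $t$. Then apply the first pair that attains $W_i(\xi(t))$, as a functional of $w(t+\cdot)-w(t)$. The resulting input is in $\LF$, so its total reward is at most $W(\xi_0)$. Monotone convergence in $i$ gives
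\begin{equation}\label{dpp}
W(\xi_0)\ge E\Big[\int_0^t\big(q_2(\xi,u)-\beta|d|^2\big)ds+W(\xi(t))\Big].
\end{equation}

It remains to smooth $W$. Let $\eta$ be an unperturbed solution from $\eta_0$, and let $G$ be a constant matrix with $|G-I|\le\sigma$. Then $\xi=G\eta$ solves the perturbed equation with
$$
d_1=G\tilde f(\eta,u)-\tilde f(G\eta,u),\qquad d_2=G\tilde g(\eta)-\tilde g(G\eta),
$$
and $|d|\le c\sigma(|\eta|+|u|)$. By (\ref{qlip}), we can fix $\sigma$ so small that $q_2(G\eta,u)-\beta|d|^2\ge q_1(\eta,u)$.

Let $\chi$ be a smooth probability density on matrices, supported in $|G-I|\le\sigma$. Put
$$
V(\eta)=\int W(G\eta)\chi(G)\,dG.
$$
Averaging (\ref{dpp}) over $G$ gives
\begin{equation}\label{dis}
V(\eta_0)\ge E\Big[\int_0^tq_1(\eta,u)\,ds+V(\eta(t))\Big].
\end{equation}

Let $n_\eta$ be the dimension of $\eta$. For matrices $U$ near $I$, a change of variables gives
$$
V(U\eta)=|\det U|^{-n_\eta}\int W(G\eta)\chi(GU^{-1})\,dG.
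$$
This is smooth in $U$, and its derivatives of order at most two at $U=I$ are bounded by $c|\eta|^2$. For $\eta\ne0$, the matrix $U=I+\zeta\eta'/|\eta|^2$ satisfies $U\eta=\eta+\zeta$. Differentiating in $\zeta$ shows that $V\in\cV$.

In (\ref{dis}), take $\eta_0\ne0$ and let $u$ be constant on $[0,1]$. Insert (\ref{dynkin}), divide by $t$ and let $t\to0$. Dominated convergence gives $\cL^uV+q_1\le0$ at $\eta_0$. This is (\ref{hj1}) in the first case and (\ref{hj2}) in the second.

\medskip
\emph{(c) implies (d).} The filter $Q$ given by (\ref{chain}) and $r=\sqrt{\phi(z,y)}$ is admissible. Lemma \ref{ito} gives $\gamma_Q^2\le\gamma^2-\kappa$ and $\delta_Q^2\ge\delta^2+\kappa$.

\medskip
\emph{(d) implies (a).} Extend $a\in H_T$ by zero, and put $\psi(a)=T^{-1/2}\|Qa\|$. Then $\psi\in\Lip_L(H_T)$. Extend $w$ to negative times by an independent Wiener process. Given $u$ and $s>-T$, put $u^{[s]}=u(s+\cdot)1_{[0,T]}$. Let $y^{[s]}$ be the response of (\ref{ql}), from the zero state, to $u^{[s]}$ and $w(s+\cdot)-w(s)$.

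Conditionally on the increments of $w$ before time $s$, the process $u^{[s]}$ is an input adapted to the shifted Wiener process. Hence $\|Qy^{[s]}\|\le\gamma_Q\|u^{[s]}\|$ if $u$ is a disturbance, and $\|Qy^{[s]}\|\ge\delta_Q\|u^{[s]}\|$ if $u$ is a fault. Also $\int_{-T}^\infty\|u^{[s]}\|^2ds=T\|u\|^2$.

Use Lemma \ref{est}(i) to compare the restarted state with $x^u(s+\cdot)$ on $[0,T]$, and with zero after time $T$. This gives
$$
\|y^{[s]}-y^u_{s+T}\|^2\le c\big(E|x^u(s)|^2+E|x^u(s+T)|^2\big),
$$
where the window is extended by zero and $c$ does not depend on $T$. Integrating in $s$ and using (\ref{lip}), we obtain
$$
\Big|\,\|Q_\psi y^u\|-\Big(\frac1T\int_{-T}^\infty\|Qy^{[s]}\|^2ds\Big)^{1/2}\Big|\le cLT^{-1/2}\|u\|.
$$
So the window filter $Q_\psi$ meets the levels for large $T$, and Theorem \ref{th1} gives (a).

\medskip
Finally, (\ref{hj1}) and (\ref{hj2}) are affine in $(V_1,V_2,\phi,\kappa)$. The allowed functions $\phi$ form a convex set, as shown in the proof of Theorem \ref{th1}. This proves the convexity assertion. $\square$

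\begin{remark}\label{rem}
Sufficiency uses only Lemma \ref{ito}. It therefore extends to the general plant (\ref{plant}) and to any state-space filter, with $|r|^2$ in place of $\phi$, whenever the augmented system satisfies the hypotheses of that lemma. The HJIs of \cite[Theorem 1]{source} imply the resulting inequalities with $\kappa=0$ and $V_1=V_2\ge0$. For vector faults, their quantity $\|\hat s(\hat x)n(x)\|$ must be read here as the least singular value. Our inequalities keep the cross terms that are estimated by Young's inequality in \cite{source}, and they put no sign condition on $V_2$.
\end{remark}

\section{Examples}

The first example shows that $V_2$ must be allowed to take negative values.

\begin{example}\rm
Consider the scalar system
$$
dx=\big(-2x-\tfrac12\sin x-2v-4f\big)dt+x\,dw,\qquad y=x+v+f.
$$
Assumption \ref{as2} holds with $P=1$. Put $p(x)=3x^2+x\sin x$, so that $2x^2\le p(x)\le4x^2$. Then $\cL^ux^2=-p(x)-4xv-8xf$. With $V_1=x^2/2$ and $V_2=-x^2/4$,
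\begin{align*}
\cL^{(v,0)}V_1+(x+v)^2-v^2&=x^2-p(x)/2\le0,\\
\cL^{(0,f)}V_2-(x+f)^2+f^2&=p(x)/4-x^2\le0.
\end{align*}
So the filter $r=y$ has $\gamma_Q\le1\le\delta_Q$, and $\rho\ge1$ by Theorem \ref{th1}. On the other hand, (\ref{hf}) gives $\rho\le1$. Thus $\rho=1$, and admissible filters meet exactly the levels with $\delta<\gamma$.

In contrast, no internally stable observer satisfies the HJIs of \cite[Theorem 1]{source}, for any $\gamma,\delta>0$. The same holds for the versions with two Lyapunov functions in \cite[Corollary 1 and Theorem 2]{source}. To see this, recall that the observer there is
$$
\dot{\hat x}=\hat f(\hat x)+\hat h(\hat x)(y-l(\hat x)),\qquad r=\hat s(\hat x)(y-l(\hat x)).
$$
Internal stability forces $\hat f(0)=0$. Those HJIs imply $\cL^{(0,f)}V_2\le|r|^2-\delta^2f^2$ with $V_2\ge0$. Take $\hat x=0$ and $f=-x$, so that $y=0$, $r=0$ and $\dot{\hat x}=0$. Then $W(x)=V_2(x,0)$ satisfies
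$$
\big(2x-\tfrac12\sin x\big)W_x+\tfrac12x^2W_{xx}\le-\delta^2x^2,\qquad x\ge1.
$$
Put $\vartheta(x)=\exp\int_1^x(4t-\sin t)t^{-2}dt$, which lies between two positive multiples of $x^4$. The inequality becomes $(\vartheta W_x)_x\le-2\delta^2\vartheta$. Hence $W_x\to-\infty$ as $x\to\infty$, which contradicts $W\ge0$.
\end{example}

The second example shows that $\hat l$ in Theorem \ref{th2} cannot be required to be smooth at the origin, even for a linear plant.

\begin{example}\rm
Consider
$$
dx_1=(-x_1+v)\,dt,\qquad dx_2=-x_2\,dt+x_1\,dw,\qquad y=(x_1+f,\ x_2).
$$
Assumption \ref{as2} holds with $P=I$. For $0<\varepsilon\le1$, take the memoryless admissible filter
$$
r=\big(|y_1|-|y_2|/\varepsilon\big)_+,
$$
where $y_1,y_2$ are the components of $y$. Under a fault alone we have $x=0$ and $r=|f|$. So $\delta_Q=1$.

Under a disturbance alone, $r^2\le x_1^2\,1_{\{|x_2|\le\varepsilon|x_1|\}}$. Moreover $\|x_1\|^2+\|\dot x_1\|^2=\|v\|^2$ and $\|x_2\|^2=\|x_1\|^2/2$. Let $V(x)=|x|(x_2^2+\varepsilon^2x_1^2)^{1/2}$. Then $V\in\cV$, $|\nabla V|\le2|x|$, and
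$$
\frac{\partial^2V}{\partial x_2^2}\ge\frac{|x|\,\varepsilon^2x_1^2}{(x_2^2+\varepsilon^2x_1^2)^{3/2}}\ge\frac{1_{\{|x_2|\le\varepsilon|x_1|\}}}{2^{3/2}\varepsilon}\qquad(x\ne0).
$$
Letting $t\to\infty$ in (\ref{dynkin}) gives
$$
\frac{\|r\|^2}{2^{5/2}\varepsilon}\le2\|x\|\big(\|\dot x_1\|^2+\|x_2\|^2\big)^{1/2}\le\sqrt6\,\|v\|^2.
$$
So $\gamma_Q\le4\sqrt\varepsilon$, and therefore $\rho=\infty$. By Theorem \ref{th2}, filters of the form (\ref{luen}) meet every pair of levels.

Now let $Q$ be any filter $\dot z=F(z,y)$, $r=R(z,y)$, $z(0)=0$, of any order. Suppose that $F,R$ vanish at the origin and are $C^1$ near it, and that $\partial_zF(0,0)$ is Hurwitz. We show that $\delta_Q\le\gamma_Q$.

Let $Q_0$ be the linearization of $Q$. As $\alpha\to0$, we have $\alpha^{-1}Q(\alpha y)\to Q_0y$. The convergence is locally uniform when $y$ is continuous, and it holds in $L^2$ when $y\in L^2$ is bounded. Take a deterministic $v\in L^2$. The resulting $x_1$ is deterministic, bounded and square integrable, and $Ex_2=0$. So the fault $f=x_1$ gives $y^f=Ey^v$. Scale both inputs by $\alpha\to0$, and use Jensen's inequality and Fatou's lemma:
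$$
\delta_Q\|x_1\|\le\|Q_0y^f\|=\|EQ_0y^v\|\le\|Q_0y^v\|\le\gamma_Q\|v\|.
$$
The supremum of $\|x_1\|/\|v\|$ over such $v$ is one. Hence $\delta_Q\le\gamma_Q$. In particular, no design of stable linear filters, such as the LMI design of \cite{source}, can reach $\delta>\gamma$ for this plant.
\end{example}

\section{Conclusion}

For stable affine nonlinear It\^o systems with finite gain, admissible filters meet the mixed $H_-/H_\infty$ levels exactly when $\delta<\rho\gamma$. For the systems (\ref{ql}) under Assumption \ref{as2}, the same region is reached by finite-order Luenberger-type filters and is described exactly by convex HJIs.

Several questions remain open. The upper bound $\rho$ is proved for filters with finite incremental gain, a property that observers with state-dependent gains need not have. We give no bound on the order $N$, and we do not decide in general whether the boundary $\delta=\rho\gamma$ is attained. When the input matrices depend on the state, or the noise depends on the inputs, Theorem \ref{th1} still applies under Assumption \ref{as1}, but we do not know whether finite-dimensional filters approach $\rho$.

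\begin{thebibliography}{99}

\bibitem{BoydChua} S. Boyd and L. O. Chua, ``Fading memory and the problem of approximating nonlinear operators with Volterra series,'' {\em IEEE Trans. Circuits Syst.}, vol. 32, pp. 1150--1161, 1985.

\bibitem{Das} S. Das and S. Ganguly, ``OT-DETECT: Optimal transport-driven attack detection in cyber-physical systems,'' arXiv:2603.16588.

\bibitem{Ding2000} S. X. Ding, T. Jeinsch, P. M. Frank, and E. L. Ding, ``A unified approach to the optimization of fault detection systems,'' {\em Int. J. Adapt. Control Signal Process.}, vol. 14, pp. 725--745, 2000.

\bibitem{DingLi} S. X. Ding and L. Li, ``A study on fault diagnosis in nonlinear dynamic systems with uncertainties,'' arXiv:2309.02732.

\bibitem{Dong} J. Dong, K. Zhang, A. T. Nguyen, and A. M. H. Teixeira, ``Fundamental limitations of sensitivity metrics for anomaly impact analysis in LTI systems,'' arXiv:2509.11194.

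\bibitem{FG} A. Figalli and N. Gigli, ``A new transportation distance between non-negative measures, with applications to gradients flows with Dirichlet boundary conditions,'' {\em J. Math. Pures Appl.}, vol. 94, pp. 107--130, 2010.

\bibitem{Krylov} N. V. Krylov, ``On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients,'' {\em Probab. Theory Related Fields}, vol. 117, pp. 1--16, 2000.

\bibitem{LiPuzis} X. Li and R. Puzis, ``Analytical redundancy and the fundamental limits of fault detection: An information-theoretic perspective,'' arXiv:2612.50484.

\bibitem{LiZhou} X. Li and K. Zhou, ``A time domain approach to robust fault detection of linear time-varying systems,'' {\em Automatica}, vol. 45, pp. 94--102, 2009.

\bibitem{Li2018} Y. Li, W. Zhang, and X. K. Liu, ``$H_-$ index for discrete-time stochastic systems with Markovian jump and multiplicative noise,'' {\em Automatica}, vol. 90, pp. 286--293, 2018.

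\bibitem{Liu2019} X. K. Liu, W. Zhang, and Y. Li, ``$H_-$ index for continuous-time stochastic systems with Markov jump and multiplicative noise,'' {\em Automatica}, vol. 105, pp. 167--178, 2019.

\bibitem{Sandberg} H. Sandberg and A. M. H. Teixeira, ``From control system security indices to attack identifiability,'' in {\em Science of Security for Cyber-Physical Systems Workshop}, Vienna, 2016.

\bibitem{Villani} C. Villani, \textit{Optimal Transport: Old and New}. Berlin: Springer, 2009.

\bibitem{Willems} J. C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' {\em Arch. Rational Mech. Anal.}, vol. 45, pp. 321--351, 1972.

\bibitem{Xie} L. Xie, R. Gao, and Y. Xie, ``Robust hypothesis testing with Wasserstein uncertainty sets,'' arXiv:2105.14348.

\bibitem{source} T. Zhang, F. Deng, W. Zhang, and B. S. Chen, ``Mixed $H_-/H_\infty$ fault detection filtering for It\^o-type affine nonlinear stochastic systems,'' arXiv:1812.08316, 2018.

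\end{thebibliography}
\end{document}
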